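# Acquihires and Talent Hoarding: A Short Proof of the Effect on Hiring and Layoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benkert, Letina, and Liu (2025) analyze two rival firms that approach a startup in turn, and that may hire its team just to deny it to each other. In their two-period model, this motive weakly increases hiring and, under a condition on adverse shocks, layoffs. I prove this result without solving the game. A state-by-state payoff bound gives the hiring comparison, and the layoff comparison follows on multiplying by the probability of a shock. The argument covers every perfect Bayesian equilibrium and needs none of the three regimes or first-period thresholds of the original proof. Their other two main results, whose proofs were already short, are derived along the way.

## 1 Introduction

Scrutiny of startup acquisitions has centered on buyers that remove future competitors (Cunningham, Ederer, and Ma, 2021). An *acquihire*, in which the buyer wants the target's employees, may look harmless by comparison. Benkert, Letina, and Liu (2025), henceforth BLL, show that it can be harmful. A firm with little use for a team may hire it so that a rival cannot, a practice they call *talent hoarding*.

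BLL name three main results. The first gives the threshold above which talent is hoarded, and the second the consequences for consumers. The third compares hiring and layoffs in a two-period model with a benchmark that has no hoarding motive.

The aim of this paper is to simplify the proof of the third result, the only one of the three whose proof is long. I prove all three in full and keep their numbering. Each of the first two already rests on a single comparison, however, and for them I claim no improvement beyond notation.

BLL prove the third result by solving the game. They distinguish three regimes of second-period behavior, compute a two-period payoff and a first-period threshold for each, and then compare layoff probabilities regime by regime. That calculation determines when a poorly matched firm hires.

The result does not depend on the answer. It is enough to know that a well-matched firm always hires and that, under BLL's condition, an employer hit by a shock always lays off. In the benchmark these are the *only* hires and layoffs, so anything else firms do can only add to both. Most of the new proof establishes the first fact, which BLL's two-period analysis uses without a separate argument.

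Section 5 uses the same reasoning to show when the comparisons are strict, that the shock condition used here is necessary, and when more entrepreneurs leave the industry.

**Related literature.** The model and the three propositions are due to BLL, whose Appendix A.1 contains the only earlier proof of Proposition 3 that I know of. I also take from them the final-period decision rule, the employer's posterior beliefs, and the benchmark probabilities, all rederived below. What is new is the payoff bound in Step 1 of the proof and the reduction of the layoff comparison to the hiring comparison. Bounding an optimal payoff by that of a simple feasible plan is a standard technique.

The preemption motive goes back at least to Gilbert and Newbery (1982). Jehiel, Moldovanu, and Stacchetti (1996) study sales to buyers who impose externalities on one another. Bar-Isaac, Johnson, and Nocke (2025) offer a different account of acquihires, based on monopsony power. The proofs below rely on no outside result.

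## 2 Model

There are two firms and an entrepreneur, whose startup earns $\pi_E$ in an unrelated market. Each firm privately observes its match $\theta\in\{H,L\}$ with the startup. Matches are independent, and each is high with probability $\lambda\in(0,1)$.

Firm 1 may bid for the startup. If no deal results, firm 2 may bid. Without a deal, each firm earns $\Pi_F$. If a firm with match $\theta$ acquihires at price $p$, it earns $\bar\Pi_F^\theta-p$, its rival earns $\underline\Pi_F^\theta$, and the entrepreneur receives $p$.

**Assumption 1.** (i) $\bar\Pi_F^H>\Pi_F+\pi_E>\bar\Pi_F^L$, and (ii) $\Pi_F\ge\underline\Pi_F^L>\underline\Pi_F^H$.

The solution concept is perfect Bayesian equilibrium (PBE). As in BLL, ties are resolved in favor of employment. Some such convention is needed for their uniqueness claim at the threshold, but Proposition 3 holds without it. Also as in BLL, every deal takes place at the price $\pi_E$, so a firm simply *hires* or *passes*. Appendix A.1 verifies both points.

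Measure the firms' payoffs relative to $\Pi_F$, and write

$$v_\theta\equiv\bar\Pi_F^\theta-\Pi_F-\pi_E,\qquad h\equiv\Pi_F-\underline\Pi_F^H .$$

A firm that hires gets $v_\theta$, where $v_H>0>v_L$. A firm that does not hire gets at most $0$. It gets exactly $0$ if nobody hires, and $-h$ if a high-match rival does.

Consumer surplus is $CS_F+CS_E$ without a deal, the two terms coming from the firms' market and the startup. It is $CS_\theta$ after an acquihire with match $\theta$.

## 3 Talent Hoarding

The second mover compares $v_\theta$ with $0$, so it hires exactly when its match is high, whatever it believes. A first mover who assigns probability $\mu$ to a high-match rival therefore expects $-\mu h$ from passing. Hence

$$\text{the first mover hires}\iff v_\theta+\mu h\ge0. \tag{1}$$

**Proposition 1 (Talent hoarding).** *Under Assumption 1 and the tie-breaking convention, in every PBE a high-match firm 1 hires, and a low-match firm 1 hires if and only if*

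$$\lambda\ge\lambda_A\equiv\frac{-v_L}{h}=\frac{\pi_E+\Pi_F-\bar\Pi_F^L}{\Pi_F-\underline\Pi_F^H}.$$

*Proof.* Set $\mu=\lambda$ in (1). ∎

For the effect on consumers, define $\lambda_{CS}\equiv(CS_F+CS_E-CS_L)/(CS_H-CS_L)$ whenever $CS_H>CS_L$.

**Proposition 2 (Effect of acquihires on consumer surplus).** *Maintain the hypotheses of Proposition 1.*

*(i) If $CS_F+CS_E>CS_H>CS_L$, every acquihire lowers consumer surplus.*

*(ii) If $CS_H>CS_L>CS_F+CS_E$, every acquihire raises it.*

*(iii) If $CS_H>CS_F+CS_E>CS_L$, acquihires lower expected consumer surplus if and only if $\lambda_A\le\lambda<\lambda_{CS}$.*

*Proof.* A deal with match $\theta$ changes consumer surplus by $CS_\theta-CS_F-CS_E$, which gives (i) and (ii). In case (iii), if $\lambda<\lambda_A$, only high-match firms hire and consumers gain. If $\lambda\ge\lambda_A$, firm 1 always hires and the expected change is $(CS_H-CS_L)(\lambda-\lambda_{CS})$. ∎

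## 4 Hiring and Layoffs

Now let the game be followed by a second period, with payoffs added across periods. A firm that hired in period 1 is the *employer*. It moves first in period 2 and either retains the entrepreneur at cost $\pi_E$ or lays her off, in which case the rival may hire her. If there is no employer, firm 1 again moves first. The entrepreneur's outside option is $\pi_E$ in each period.

Between the periods, a publicly observed downturn occurs with probability $\delta\in(0,1)$. In a downturn, each firm $i$ privately observes a shock $S_i\in\{D,N\}$, where

$$\begin{aligned}
\Pr(D,D)&=\gamma^2+r\gamma(1-\gamma),\\
\Pr(D,N)=\Pr(N,D)&=(1-r)\gamma(1-\gamma),\\
\Pr(N,N)&=(1-\gamma)^2+r\gamma(1-\gamma),
\end{aligned}$$

with $\gamma\in(0,1)$ and $r\in[0,1]$. A firm that draws $D$ is *hit* and has a low match in period 2. Otherwise its match is unchanged, so matches never improve.

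The downturn and the shocks are independent of initial matches and period-1 play. Each firm is thus hit with probability $\delta\gamma$. Given that it is hit, its rival is spared with probability

$$\rho\equiv(1-r)(1-\gamma).$$

Let $a$ be the probability of a hire in period 1, and $l$ the probability of a layoff in period 2. Let $a^*$ and $l^*$ be the same probabilities in BLL's benchmark. The benchmark replaces Assumption 1(ii) with $\underline\Pi_F^H=\underline\Pi_F^L=\Pi_F$, so that a hire does not affect the rival.

**Proposition 3 (Effect on employment outcomes).** *Under Assumption 1, every PBE satisfies $a\ge a^*$. If $\lambda\rho<\lambda_A$, every PBE also satisfies $l\ge l^*$.*

BLL state the layoff comparison under the hypothesis $\min\{\lambda_A/\lambda,(1-\lambda)/\lambda\}>\rho$, which implies $\lambda\rho<\lambda_A$.

*Proof.* After any history, period 2 is the game of Section 3 with updated matches and beliefs. The second mover hires exactly when its match is high, and the first mover follows (1).

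*Step 1: In both the model and the benchmark, a high-match firm hires whenever it gets to move in period 1.*

Consider firm $i$ with rival $j$, first for $i=2$ and then for $i=1$. Let $X_k=1$ if firm $k$ has a high match in period 2, and $X_k=0$ otherwise. Compare $i$'s period-2 payoff with

$$Z\equiv v_HX_i-hX_j,$$

which does not depend on anyone's actions.

- Suppose $i$ hires and later retains exactly when $X_i=1$. Its period-2 payoff is $v_H$ if $X_i=1$, and $-hX_j$ if $X_i=0$. This is *at least* $Z$.
- Suppose $i$ passes. Its period-2 payoff is then *at most* $Z$. If $X_j=0$, this holds because no outcome pays more than $v_HX_i$. If $X_j=1$, the rival moves first in period 2 and employs the entrepreneur, leaving $i$ with $-h\le Z$. For $i=2$, the rival moves first because nobody hired. For $i=1$, it does so because it already had a high match in period 1 and hired, by the case $i=2$.

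Hiring therefore need cost nothing in period 2, whatever $i$ believes. In period 1, a high-match firm gets $v_H>0$ by hiring and at most $0$ by passing. So it hires.

*Step 2: If $\lambda\rho<\lambda_A$, then on the equilibrium path an employer that is hit lays off.*

Such an employer has a low match, so by (1) it suffices to show that its belief satisfies $\mu<\lambda_A$. If it is firm 1, its rival has not yet moved, so $\mu=\lambda\rho$. If it is firm 2, its rival passed and by Step 1 has a low match, so $\mu=0$.

*Step 3: Comparison.*

In the benchmark, a low-match firm gets $0$ by never hiring and less by hiring. So $a^*$ is the probability that some firm initially has a high match, and Step 1 gives $a\ge a^*$. A benchmark employer starts with a high match, so by (1) with $h=0$ it lays off exactly when it is hit. Since shocks are independent of period-1 play, Step 2 gives, for $\lambda\rho<\lambda_A$,

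$$l\ \ge\ \delta\gamma\,a\ \ge\ \delta\gamma\,a^*\ =\ l^*. \tag{2}$$

∎

## 5 Other Extensions

BLL's case analysis yields more than their proposition states. They remark that the comparisons are strict when talent is hoarded, and they find no layoffs in their first regime. Both observations also follow without solving the game. The proofs for this section are in Appendix A.2.

**Corollary 1 (Strictness and necessity).** *Under Assumption 1 and the tie-breaking convention, the following hold in every PBE.*

*(i) If $\lambda\ge\lambda_A$, then $a=1>a^*$. If also $\lambda\rho<\lambda_A$, then $l>l^*$.*

*(ii) If $\lambda\rho\ge\lambda_A$, then $l=0<l^*$.*

Under the convention, $l\ge l^*$ is thus equivalent to $\lambda\rho<\lambda_A$.

The other half of BLL's hypothesis, $\lambda\rho<1-\lambda$, plays no role for layoffs, in their proof or in this one. It concerns the probability $u$ that the entrepreneur is laid off and not rehired. BLL compute its benchmark value $u^*$, and a case-by-case comparison remains in commented-out lines of their TeX source.

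**Corollary 2 (Exit from the industry).** *Under Assumption 1, if $\lambda\rho<\lambda_A$ and $\lambda\rho\le1-\lambda$, then $u\ge u^*$ in every PBE.*

## 6 Conclusion

BLL's employment result follows from two facts: high-match firms hire and, when $\lambda\rho<\lambda_A$, employers that are hit lay off. These two kinds of decision account for all hires and layoffs in the benchmark, which therefore gives a lower bound for both. The proof never determines what a low-match firm does in period 1. For that reason it needs no first-period thresholds, no selection among equilibria, and no restriction on beliefs after a rival's deviation.

## A Proofs

### A.1 Prices and ties

The following holds in every PBE of each game above, after every history: no firm bids more than $\pi_E$, and the entrepreneur accepts bids above $\pi_E$ and rejects bids below it.

To see this, argue backward over the opportunities to bid, and suppose the claim holds at all later ones. The entrepreneur then earns $\pi_E$ in any later period, whatever she does now. She also earns $\pi_E$ in the current period if she rejects. This gives her acceptance rule.

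A bid $p>\pi_E$ is then strictly worse than $(p+\pi_E)/2$, which is also accepted and gives the same continuation value. Indeed, in a final period nothing follows acceptance. In period 1 of the two-period game, acceptance is followed only by the bidder's retention decision at a fixed cost and possibly by the rival's last move. At that move the rival hires exactly when its match is high, regardless of the earlier bid. This completes the induction.

A rejected bid counts as a pass. The bounds in Step 1 hold for every way of passing, so they allow for anything such a bid might signal.

Without the tie-breaking convention, a firm can still secure a hire by bidding $\pi_E+\varepsilon$ for arbitrarily small $\varepsilon>0$. In the proof of Proposition 3, every hire or retention that is asserted beats passing by at least $v_H>0$. Every pass or layoff that is asserted is strictly optimal. Proposition 3 therefore holds however ties are broken, as does Corollary 2, which uses the same decisions.

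### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By Step 3, $a^*=1-(1-\lambda)^2\in(0,1)$ and $l^*=\delta\gamma a^*>0$.

(i) The comparison with $Z$ did not use firm $i$'s initial match, so it also applies to a low-match firm 1. In period 1, this firm gets $v_L=-\lambda_Ah$ by hiring. It gets at most $-\lambda h$ by passing, because a high-match firm 2 would hire. If $\lambda\ge\lambda_A$, both types of firm 1 therefore hire, and $a=1$. If also $\lambda\rho<\lambda_A$, the second inequality in (2) is strict.

(ii) Here $\lambda\ge\lambda_A$, so firm 1 is always the employer. Its period-2 belief is $\lambda$ without a downturn, $\lambda(\rho+r)$ after $N$, and $\lambda\rho$ after $D$. Each is at least $\lambda_A$, so by (1) it always retains. ∎

*Proof of Corollary 2.* Let $x$ be the probability that a low-match firm 1 hires in period 1. By Step 2, an employer that is hit lays off.

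Firm 1 is the employer with probability $\lambda+(1-\lambda)x$. If it is hit, its rival has a low match with probability $1-\lambda\rho$. Firm 2 is the employer with probability at least $(1-\lambda)(1-x)\lambda$, and its rival then has a low match for sure. A low-match second mover does not hire, so

$$u\ge f(x)\equiv\delta\gamma\Big[\big(\lambda+(1-\lambda)x\big)(1-\lambda\rho)+(1-\lambda)(1-x)\lambda\Big].$$

In the benchmark, only high-match firms hire and only employers that are hit lay off, so $u^*=f(0)$. The function $f$ is affine with slope $\delta\gamma(1-\lambda)(1-\lambda-\lambda\rho)\ge0$. Hence $u\ge u^*$. ∎
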